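\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cp}{\stackrel{p}{\to}}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\wh}{\widehat}

\title{An elementary proof of asymptotic normality for treatment effect bounds under unobserved confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yadlowsky, Namkoong, Basu, Duchi and Tian bound treatment effects in Rosenbaum's sensitivity model, and prove that a cross-fitted estimator of their bound is asymptotically normal when its nuisance functions converge at the rate $o_P(n^{-1/4})$. We give a short, self-contained proof. Their score is an augmented inverse probability weighted (AIPW) score for the worst-case confounder, minus an explicit nonnegative term. This identity controls both bias and variance, with no functional derivatives and no general theorem on double machine learning. The inequality behind it also identifies the bound, with no duality theory. The proof needs only two moments and no supremum-norm control of the estimated outcome function. It further shows that the confidence interval for the average treatment effect keeps its coverage when the outcome has no density.
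\end{abstract}

\section{Introduction}

Suppose that a study records $n$ i.i.d.\ copies of $V=(X,Y,Z)$, where $X\in\mathbb{R}^d$ are covariates, $Z\in\{0,1\}$ is a treatment, and $Y=Y(Z)$ is one of two integrable potential outcomes. The targets are the \emph{conditional average treatment effect} (CATE) and the \emph{average treatment effect} (ATE),
\[
\tau(x)=\E[Y(1)-Y(0)\mid X=x],\qquad \tau=\E[Y(1)-Y(0)].
\]
Treatment may depend on an unrecorded variable $U$, so that we only have
\begin{equation}\label{eq:indep}
\{Y(1),Y(0)\}\perp\!\!\!\perp Z\mid X,U.
\end{equation}
Rosenbaum's model~\cite{Ros} limits the strength of this dependence.

\begin{definition}\label{def:gamma}
Let $1\le\Gamma<\infty$, and let $\rho(x,u)=P(Z=0\mid x,u)/P(Z=1\mid x,u)$. The \emph{$\Gamma$-selection bias condition} holds if, for almost every $x$ and for almost all $u,u'$ under the law of $U$ given $X=x$,
\begin{equation}\label{eq:gamma}
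0<\rho(x,u)\le\Gamma\rho(x,u')<\infty.
\end{equation}
\end{definition}

Under this condition the data determine bounds on $\tau(x)$ and $\tau$. Yadlowsky et al.~\cite{Yad} characterize such bounds and estimate those for $\tau$ at the root-$n$ rate. Our purpose is to prove these results by a shorter route.

\subsection{The bounds and the argument}

Let $\mathcal{Q}_x$ consist of the laws of $(Y(0),Y(1),Z,U)$ at $X=x$ that satisfy \eqref{eq:indep} and \eqref{eq:gamma}, and that reproduce the propensity score $e_1(x)=P(Z=1\mid X=x)$ and the law of $Y$ given $X=x$, $Z=1$. Following~\cite{Yad}, put
\begin{equation}\label{eq:target}
\theta_1(x)=\inf_{Q\in\mathcal{Q}_x}\E_Q[Y(1)\mid Z=0],
\qquad
\mu_1^-=\E[ZY+(1-Z)\theta_1(X)].
\end{equation}
The main theorem of that paper \cite[Theorem~3.2]{Yad} states that a cross-fitted estimator of $\mu_1^-$ is asymptotically normal, with a consistent variance estimator. It rests on a characterization of $\theta_1$ by an asymmetric least squares problem. The original proof of the characterization passes through likelihood ratios, Lagrangian duality and normal integrands. The proof of the limit theorem verifies the hypotheses of Chernozhukov et al.~\cite{DML}, which requires higher moment bounds and two Gateaux derivatives of a quotient involving three nuisance functions.

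We derive both results from one formula for the residual used by the estimator:
\begin{equation}\label{eq:psi}
\psi_t(y):=a_t(y)(y-t)=\min_{1\le a\le\Gamma}a(y-t),
\qquad a_t(y):=1+(\Gamma-1)\ind{y<t}.
\end{equation}
The odds of any admissible confounder, once rescaled, compete in this minimum, and this identifies $\theta_1$ (Lemma~\ref{lem:root}). For estimation, we hold the weight $a_t$ fixed at its true value $a_{\theta_1}$. The score then becomes affine in $t$, and its bias is an exact product of two errors, as for AIPW. Fixing the weight affects only outcomes lying between $t$ and $\theta_1$, each by at most $(\Gamma-1)|t-\theta_1|$. With a bounded density, the mean effect is therefore quadratic (Lemma~\ref{lem:key}). Markov's inequality and the classical limit theorems for i.i.d.\ sums complete the proof.

\subsection{Related work}

The bounds, the estimator and its limit law are due to Yadlowsky et al.~\cite{Yad}. The zero of $t\mapsto\E\psi_t(Y)$ is an expectile in the sense of Newey and Powell~\cite{NP}. Its representation as an extreme mean over weights of bounded ratio is classical; see DeRobertis and Hartigan~\cite{DH} and Bellini et al.~\cite{Bel}. Lemma~\ref{lem:root} is this fact, proved directly from the treatment odds.

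The closest argument to ours is that of Dorn, Guo and Kallus~\cite{DGK} for the marginal sensitivity model. They interpret their score through a worst-case propensity, and show by matching signs that a wrong threshold is conservative. They also obtain coverage without asymptotic normality. We use these ideas in Rosenbaum's model. Linearizing the expectile residual, with a remainder supported near its kink, is also a known device; Fernandes, Henriques and Mendes~\cite{FHM} use it for time series.

The product form of the AIPW bias is standard \cite{RRZ,Ken}, as is conditioning on the training folds \cite{DML,Ken}. Treating the whole multiplier of the residual as one nuisance function follows the work on Riesz representers~\cite{Riesz}. Our contribution is to combine these devices into an exact identity from which the full theorem of~\cite{Yad} follows.

Recently, B\"ucker~\cite{Buc} proved asymptotic normality for a related missing-data model, whose bounds are expectiles in one of two regimes. That theorem assumes a locally continuous and positive density, bounded conditional second moments, and an estimate of the entire conditional outcome law, so it does not contain the theorem considered here. In the other regime, B\"ucker also obtains one-sided coverage without a density.

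\paragraph{Notation}
We write $\E_1$ for expectation given $Z=1$, and assume throughout that $0<e_1(X)<1$. Functions of $x$ written without an argument are evaluated at $X$. The norm $\|\cdot\|_p$ is that of $L^p(P)$. For a fitted function, it integrates over a new observation with the training data held fixed.

\section{Bounds on the Conditional Effect}

\subsection{The unobserved potential outcome}

Let $m_x(t)=\E_1[\psi_t(Y)\mid X=x]$. The map $t\mapsto\psi_t(y)$ is continuous and piecewise linear with slopes $-1$ and $-\Gamma$. Hence, for almost every $x$,
\begin{equation}\label{eq:slope}
t-s\le m_x(s)-m_x(t)\le\Gamma(t-s)\qquad\text{for all }s<t,
\end{equation}
and $m_x$ has exactly one zero.

\begin{lemma}\label{lem:root}
For almost every $x$, the infimum $\theta_1(x)$ in \eqref{eq:target} is attained and equals the zero of $m_x$.
\end{lemma}

\begin{proof}
Fix $x$, omit it from the notation, and call the zero $\theta$. Take $Q\in\mathcal{Q}_x$, and let $c$ be the essential infimum of its odds $\rho(U)$. By \eqref{eq:gamma}, $0<c\le\rho(U)\le\Gamma c<\infty$. By \eqref{eq:indep}, the variables $1-Z$ and $Z\rho(U)$ have the same conditional mean given $(U,Y(1))$. Thus $Y(1)$ is $Q$-integrable, and \eqref{eq:psi} gives
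\[
\E_Q[(1-Z)(Y(1)-\theta)]=\E_Q[Z\rho(U)(Y(1)-\theta)]\ge c\,\E_Q[Z\psi_\theta(Y(1))]=0.
\]
Therefore $\theta_1\ge\theta$.

To attain $\theta$, let $F$ be the law of $Y$ given $Z=1$, and put $\nu=\int a_\theta\,dF$. Draw $Z$ with mean $e_1$. Give $Y(1)$ the law $F$ when $Z=1$ and the law $a_\theta\,dF/\nu$ when $Z=0$. Draw $Y(0)$ independently from the observed control law, and set $U=Y(1)$. Then \eqref{eq:indep} holds. By Bayes' rule the odds are
\begin{equation}\label{eq:worst}
\rho(U)=\frac{1-e_1}{e_1\nu}\,a_\theta(U),
\end{equation}
so \eqref{eq:gamma} holds as well. The mean of $Y(1)-\theta$ given $Z=0$ is $\nu^{-1}\int\psi_\theta\,dF=0$.
\end{proof}

In particular $\theta_1$ is measurable, since $\theta_1(x)\ge t$ exactly when $m_x(t)\ge0$. By \eqref{eq:slope}, we also have $|\theta_1(x)|\le|m_x(0)|\le\Gamma\E_1[|Y|\mid X=x]$. If $e_1\ge\epsilon>0$, Jensen's inequality then yields
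\begin{equation}\label{eq:moment}
\E|\theta_1(X)|^p\le\Gamma^p\epsilon^{-1}\E[Z|Y|^p],\qquad p\ge1.
\end{equation}

The characterization by loss minimization follows at once, although the limit theorem will not need it. Let $\ell_\Gamma(t,y)=\frac12a_t(y)(y-t)^2$.

\begin{lemma}\label{lem:loss}
If $\E_1\ell_\Gamma(\theta_1(X),Y)<\infty$, then $\theta_1$ is the almost surely unique minimizer of $\E_1\ell_\Gamma(t(X),Y)$ over measurable functions $t$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:loss}.

\subsection{From potential outcomes to the CATE}\label{sec:cate}

Under \eqref{eq:indep} and \eqref{eq:gamma}, the true conditional law belongs to $\mathcal{Q}_x$, so
\[
\mu_1^-(x):=\E[ZY+(1-Z)\theta_1(X)\mid X=x]\le\E[Y(1)\mid X=x].
\]
Both conditions are preserved when we negate the outcomes or exchange the treatment labels. We may thus apply the same construction to the four pairs
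\begin{equation}\label{eq:four}
(Y,Z),\qquad(-Y,1-Z),\qquad(-Y,Z),\qquad(Y,1-Z).
\end{equation}
Call the resulting lower bounds $\mu_1^-(x)$, $-\mu_0^+(x)$, $-\mu_1^+(x)$ and $\mu_0^-(x)$. Adding the first two, and then the last two, gives
\begin{equation}\label{eq:cate}
\tau^-(x):=\mu_1^-(x)-\mu_0^+(x)\le\tau(x)\le\mu_1^+(x)-\mu_0^-(x)=:\tau^+(x).
\end{equation}

\section{Bounds on the Average Effect}

Averaging \eqref{eq:cate} shows that $\tau$ lies between $\tau^-=\E\tau^-(X)$ and $\tau^+=\E\tau^+(X)$. By the symmetry \eqref{eq:four}, it suffices to study the estimation of $\mu_1^-$.

\subsection{The estimator and its score}

Define
\[
A=a_{\theta_1(X)}(Y),\qquad \nu_1(X)=\E_1[A\mid X]\in[1,\Gamma],\qquad w_1=\frac{1-e_1}{e_1\nu_1}.
\]
For functions $t$ and $v$ of $X$, the score is
\[
T(V;t,v)=ZY+(1-Z)t(X)+Zv(X)\psi_{t(X)}(Y).
\]
Write $T_*=T(V;\theta_1,w_1)$ and $G=Z\psi_{\theta_1(X)}(Y)$. Lemma~\ref{lem:root} and the definition of $\nu_1$ give
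\begin{equation}\label{eq:two}
\E[G\mid X]=0,\qquad \E[ZA\mid X]=e_1\nu_1.
\end{equation}
If $e_1$ is bounded away from zero, then $G$ and $T_*$ are integrable by \eqref{eq:moment}, and $\E T_*=\mu_1^-$.

Fix $K$, and partition the indices into folds $I_1,\dots,I_K$ independently of the data. From the observations outside $I_k$, compute $\wh\theta_k$, $\wh e_k$ and $\wh\nu_k$ by any method, and set $\wh w_k=(1-\wh e_k)/(\wh e_k\wh\nu_k)$. With $\wh T_i=T(V_i;\wh\theta_k,\wh w_k)$ for $i\in I_k$, the estimators of~\cite{Yad} are
\[
\wh\mu_1^-=\frac1n\sum_{i=1}^n\wh T_i,\qquad
\wh\sigma_1^2=\frac1n\sum_{i=1}^n(\wh T_i-\wh\mu_1^-)^2.
\]

By \eqref{eq:worst}, $w_1A$ is the value of the worst-case odds for a treated unit. If we replace $\psi_t(Y)$ by $A(Y-t)$, the score becomes $t+Z(1+vA)(Y-t)$, which is the AIPW score with odds $vA$. The next lemma makes this replacement and keeps the error. As it is the central step, we prove it here.

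\begin{lemma}\label{lem:key}
Suppose that $e_1\ge\epsilon>0$, that $0\le v\le M$, and that $\delta=t-\theta_1$ is integrable. Put $h=v-w_1$ and $D=T(V;t,v)-T_*$. Then
\begin{align}
|D-hG|&\le(1+2\Gamma M)|\delta|,\label{eq:size}\\
\E D&=-\E[e_1\nu_1\delta h]-R(t,v),\qquad\text{where }R(t,v)\ge0.\label{eq:bias}
\end{align}
If $Y$ has a density bounded by $B$ given $X$ and $Z=1$, then
\begin{equation}\label{eq:quad}
R(t,v)\le\tfrac12(\Gamma-1)MB\,\|\delta\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
The weights $a_{\theta_1}(Y)$ and $a_t(Y)$ differ only when $Y$ lies between the two thresholds, so
\begin{equation}\label{eq:r}
r:=A(Y-t)-\psi_t(Y)=(\Gamma-1)\,|Y-t|\,\ind{\min(t,\theta_1)\le Y<\max(t,\theta_1)}.
\end{equation}
Substituting $Z\psi_t(Y)=G-ZA\delta-Zr$ into the score gives
\begin{equation}\label{eq:identity}
D=hG+(1-Z-ZvA)\,\delta-Zvr.
\end{equation}
Since $1\le A\le\Gamma$ and $0\le r\le\Gamma|\delta|$, we obtain \eqref{eq:size}. Now condition on $X$ and use \eqref{eq:two}. The first term has mean zero, and the coefficient of $\delta$ has mean $1-e_1-e_1\nu_1v=-e_1\nu_1h$. This proves \eqref{eq:bias} with $R(t,v)=\E[Zvr]$. Finally, integrating \eqref{eq:r} against a density bounded by $B$ gives $\E_1[r\mid X]\le(\Gamma-1)B\delta^2/2$, and \eqref{eq:quad} follows.
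\end{proof}

\subsection{Limit theory and confidence intervals}

Write $\delta_k=\wh\theta_k-\theta_1$ and $h_k=\wh w_k-w_1$. Each assumption below is imposed for every fold. The first suffices for consistency.

\begin{assumption}\label{as:one}
There are constants $\epsilon>0$ and $M<\infty$ such that $\epsilon\le e_1\le1-\epsilon$ and, with probability tending to one, $0\le\wh w_k\le M$ almost everywhere. In addition, $\|\delta_k\|_1\cp0$.
\end{assumption}

\begin{thm}\label{thm:cons}
If Assumption~\ref{as:one} holds, then $\wh\mu_1^-\cp\mu_1^-$.
\end{thm}

\noindent The proof is in Appendix~\ref{app:cons}. For the limit law we add one assumption for each term of \eqref{eq:bias}.

\begin{assumption}\label{as:two}
We have $\E[ZY^2]<\infty$, $\|\delta_k\|_2+\|h_k\|_2\cp0$, and $\|\delta_k\|_2\|h_k\|_2=o_P(n^{-1/2})$.
\end{assumption}

\begin{assumption}\label{as:three}
Given $X$ and $Z=1$, the outcome has a Lebesgue density bounded by a constant $B$. In addition, $\|\delta_k\|_2=o_P(n^{-1/4})$.
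\end{assumption}

The hypotheses of \cite[Theorem~3.2]{Yad} imply all three assumptions. They require that
\begin{enumerate}
\item[(a)] $e_1\in[\epsilon,1-\epsilon]$, $\|\delta_k\|_1\cp0$ and, with probability tending to one, $\wh e_k\in[\epsilon,1-\epsilon]$ and $\wh\nu_k\in[c,C]$ for constants $0<c<C$;
\item[(b)] $\E|Y(1)|^q<\infty$ for some $q>2$, and the conditional density is bounded;
\item[(c)] the errors of $\wh\theta_k$, $\wh e_k$ and $\wh\nu_k$ are $o_P(n^{-1/4})$ in $L^2$ and $O_P(1)$ in $L^\infty$.
\end{enumerate}
The map $(e,\nu)\mapsto(1-e)/(e\nu)$ is nonnegative, bounded and Lipschitz on $[\epsilon,1]\times[\min(c,1),\infty)$. Hence (a), which is also their hypothesis for consistency, gives Assumption~\ref{as:one}. Together with (c) it gives $\|h_k\|_2=o_P(n^{-1/4})$, and Assumptions~\ref{as:two} and~\ref{as:three} then follow from (b) and (c). The next statement therefore contains their theorem.

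\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:one} and~\ref{as:two}, $\sigma_1^2=\operatorname{Var}(T_*)$ is finite, $\wh\sigma_1^2\cp\sigma_1^2$, and there are random variables $R_n\ge0$ such that
\begin{equation}\label{eq:expansion}
\wh\mu_1^-=\frac1n\sum_{i=1}^nT_*(V_i)-R_n+o_P(n^{-1/2}).
\end{equation}
If Assumption~\ref{as:three} also holds, then $R_n=o_P(n^{-1/2})$, $\sigma_1>0$, and
\[
\sqrt n\,(\wh\mu_1^--\mu_1^-)\cd N(0,\sigma_1^2),\qquad
\frac{\sqrt n\,(\wh\mu_1^--\mu_1^-)}{\wh\sigma_1}\cd N(0,1).
\]
\end{thm}

\noindent Appendix~\ref{app:main} deduces this from Lemma~\ref{lem:key}.

For the ATE, let $\wh\tau^-$ and $\wh\sigma_{\tau^-}^2$ be the empirical mean and variance of the sum of the fitted scores for the first two pairs in \eqref{eq:four}. Define $-\wh\tau^+$ and $\wh\sigma_{\tau^+}^2$ in the same way from the last two pairs. For $\alpha\in(0,1)$, let $z$ be the standard normal $(1-\alpha/2)$-quantile, and set
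\[
\wh{\mathrm{CI}}=\Big[\wh\tau^--z\,\wh\sigma_{\tau^-}/\sqrt n,\ \ \wh\tau^++z\,\wh\sigma_{\tau^+}/\sqrt n\Big].
\]
The remainders $R_n$ can only move these endpoints outward, so coverage does not require Assumption~\ref{as:three}.

\begin{cor}\label{cor:ci}
Suppose that Assumptions~\ref{as:one} and~\ref{as:two} hold for each pair in \eqref{eq:four}, and that $Y$ is not almost surely a function of $(X,Z)$. Under \eqref{eq:indep} and \eqref{eq:gamma},
\[
\liminf_{n\to\infty}P(\tau\in\wh{\mathrm{CI}})\ge1-\alpha.
\]
If Assumption~\ref{as:three} also holds for each pair, then the condition on $Y$ is automatic and $\sqrt n(\wh\tau^\pm-\tau^\pm)/\wh\sigma_{\tau^\pm}\cd N(0,1)$.
\end{cor}

\noindent The proof is in Appendix~\ref{app:ci}.

\begin{remark}
By \eqref{eq:r}, the bound \eqref{eq:quad} needs a bounded density only on the segment between $\theta_1(x)$ and $t(x)$. Positivity of $\sigma_1$ needs only that $Y$ is not a function of $X$ among the treated. This covers the local density condition discussed in \cite[Section~3.2]{Yad}. For example, a conditionally nondegenerate outcome in $\{0,1\}$ has $0<\theta_1<1$, so $r=0$ whenever $0\le t\le1$. Theorem~\ref{thm:main} then gives normality under Assumptions~\ref{as:one} and~\ref{as:two} alone, provided $0\le\wh\theta_k\le1$.
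\end{remark}

\section{Discussion}

Identity \eqref{eq:identity} separates the bias into the usual AIPW product and a term due to the kink of $\psi_t$. The second term vanishes at $\Gamma=1$ and is always conservative. It alone calls for a density and for the separate $n^{-1/4}$ rate on $\wh\theta_k$.

The nuisance rates are hypotheses here, as they are in the original theorem. Corollary~\ref{cor:ci} still requires a consistent estimate of $w_1$, which may be hard to obtain if the outcome has an atom at $\theta_1(X)$. We have not revisited the separate results of~\cite{Yad} on sieve rates and design sensitivity. Lemma~\ref{lem:root} gives sharpness for one potential outcome at a time, and we make no claim that $[\tau^-,\tau^+]$ is sharp for their difference.

\begin{thebibliography}{99}
\bibitem{Bel} F.~Bellini, B.~Klar, A.~M\"uller and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.
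\bibitem{Buc} M.~B\"ucker. Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073, 2026.
\bibitem{DML} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.
\bibitem{Riesz} V.~Chernozhukov, W.~K. Newey, V.~Quintas-Martinez and V.~Syrgkanis. Automatic debiased machine learning via Riesz regression. arXiv:2104.14737, 2021.
\bibitem{DH} L.~DeRobertis and J.~A. Hartigan. Bayesian inference using intervals of measures. \emph{Annals of Statistics}, 9:235--244, 1981.
\bibitem{DGK} J.~Dorn, K.~Guo and N.~Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449, 2021.
\bibitem{FHM} M.~Fernandes, V.~Henriques and E.~F. Mendes. Estimation risk in conditional expectiles. arXiv:2609.02673, 2026.
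\bibitem{Ken} E.~H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.
\bibitem{NP} W.~K. Newey and J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.
\bibitem{RRZ} J.~M. Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866, 1994.
\bibitem{Ros} P.~R. Rosenbaum. \emph{Observational Studies}. Springer, second edition, 2002.
\bibitem{Yad} S.~Yadlowsky, H.~Namkoong, S.~Basu, J.~Duchi and L.~Tian. Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Annals of Statistics}, 50:2587--2615, 2022. Numbering follows arXiv:1808.09521.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

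The derivative of $\ell_\Gamma(t,y)$ in $t$ is $-\psi_t(y)$, which increases with slope at least one. Hence
\[
\ell_\Gamma(t,Y)\ge\ell_\Gamma(\theta_1,Y)-\psi_{\theta_1}(Y)(t-\theta_1)+\tfrac12(t-\theta_1)^2.
\]
Given $X$ and $Z=1$, the middle term has mean zero by Lemma~\ref{lem:root}. Taking this conditional mean and then integrating over $X$ gives
\[
\E_1\ell_\Gamma(t,Y)\ge\E_1\ell_\Gamma(\theta_1,Y)+\tfrac12\E_1(t-\theta_1)^2,
\]
which proves minimality and uniqueness. \qed

\section{Proofs for the average effect}

Enlarge $M$ so that $M\ge1/\epsilon$. On the event that $0\le\wh w_k\le M$ fails or $\|\delta_k\|_1>1$, replace $(\wh\theta_k,\wh w_k)$ by $(\theta_1,w_1)$. This event depends only on the training data and has probability tending to zero, so the replacement affects none of the assumptions or conclusions. Now $|h_k|\le M$, and Lemma~\ref{lem:key} applies to $D_k=T(V;\wh\theta_k,\wh w_k)-T_*$.

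Let $\E^{(k)}$ denote expectation given the partition and the observations outside $I_k$. Under it, $\wh\theta_k$ and $\wh w_k$ are fixed and the $V_i$, $i\in I_k$, are i.i.d.\ with law $P$. We use Markov's inequality in the following form: if $W_n\ge0$ and $\E^{(k)}W_n\cp0$, then $W_n\cp0$. Indeed, for each $s>0$,
\[
P(W_n>s)\le\E\min\{1,\E^{(k)}W_n/s\}\to0.
\]

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

For $L>0$, split $G$ into $G\ind{|G|\le L}$ and $G\ind{|G|>L}$, and center each part given $X$. By \eqref{eq:two}, the centered parts still sum to $G$. After multiplication by $h_k$, the first has mean zero and variance at most $M^2L^2$. The second has $L^1$ norm at most $2M\E[|G|\ind{|G|>L}]$. Together with \eqref{eq:size}, this gives
\[
\E^{(k)}\Big|\frac1n\sum_{i\in I_k}D_k(V_i)\Big|
\le(1+2\Gamma M)\|\delta_k\|_1+\frac{ML}{\sqrt n}+2M\E[|G|\ind{|G|>L}].
\]
Let $n\to\infty$ and then $L\to\infty$. By Markov's inequality, $\wh\mu_1^--n^{-1}\sum_iT_*(V_i)\cp0$, and the law of large numbers finishes the proof. \qed

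\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:moment}, $G$ and $T_*$ are square integrable. For every $L>0$, \eqref{eq:size} gives
\[
\|D_k\|_2\le(1+2\Gamma M)\|\delta_k\|_2+L\|h_k\|_2+M\|G\ind{|G|>L}\|_2.
\]
Letting $n\to\infty$ and then $L\to\infty$ shows that $\|D_k\|_2\cp0$. Each of the quantities
\begin{equation}\label{eq:small}
\Big(\frac1{\sqrt n}\sum_{i\in I_k}\big\{D_k(V_i)-\E^{(k)}D_k\big\}\Big)^2
\qquad\text{and}\qquad
\frac1n\sum_{i\in I_k}D_k(V_i)^2
\end{equation}
has $\E^{(k)}$-mean at most $\|D_k\|_2^2$, so both are $o_P(1)$.

By \eqref{eq:bias} and the Cauchy--Schwarz inequality,
\[
\big|\E^{(k)}D_k+R(\wh\theta_k,\wh w_k)\big|\le\Gamma\|\delta_k\|_2\|h_k\|_2=o_P(n^{-1/2}).
\]
Combining this with the first quantity in \eqref{eq:small} and summing over $k$ proves \eqref{eq:expansion}, with
\[
R_n=\sum_{k=1}^K\frac{|I_k|}{n}R(\wh\theta_k,\wh w_k)\ge0.
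\]

Let $s_n^2$ be the empirical variance of the $T_*(V_i)$, so that $s_n\cp\sigma_1$ by the law of large numbers. Centering is a contraction in $\mathbb{R}^n$. The triangle inequality and the second quantity in \eqref{eq:small} therefore give
\begin{equation}\label{eq:sd}
|\wh\sigma_1-s_n|^2\le\frac1n\sum_{i=1}^n\big(\wh T_i-T_*(V_i)\big)^2\cp0.
\end{equation}
Thus $\wh\sigma_1^2\cp\sigma_1^2$.

Under Assumption~\ref{as:three}, \eqref{eq:quad} gives $R_n=o_P(n^{-1/2})$. Given $X$ and $Z=1$, the score $T_*=Y+w_1\psi_{\theta_1}(Y)$ is a strictly increasing function of a variable with a density, so $\sigma_1>0$. Both normal limits now follow from \eqref{eq:expansion}, the central limit theorem and Slutsky's lemma. \qed

\subsection{Proof of Corollary~\ref{cor:ci}}\label{app:ci}

Let $S$ be the sum of the true scores for $(Y,Z)$ and $(-Y,1-Z)$, so that $\E S=\tau^-$. For fixed $X$, it is strictly increasing in $Y$ when $Z=1$ and strictly decreasing in $Y$ when $Z=0$. Since $Y$ is not a function of $(X,Z)$, we have $\operatorname{Var}(S)>0$. The argument of \eqref{eq:sd}, applied to the sum of the two scores, gives $\wh\sigma_{\tau^-}^2\cp\operatorname{Var}(S)$. Adding the two expansions \eqref{eq:expansion} gives
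\[
\sqrt n\,(\wh\tau^--\tau^-)\le\frac1{\sqrt n}\sum_{i=1}^n\{S(V_i)-\tau^-\}+o_P(1).
\]
By the central limit theorem, the probability that the lower endpoint of $\wh{\mathrm{CI}}$ exceeds $\tau^-$ has limit superior at most $\alpha/2$. Under Assumption~\ref{as:three} the display holds with equality, which gives the normal limit. Replacing $Y$ by $-Y$ gives the same statements for the upper endpoint. Since $\tau^-\le\tau\le\tau^+$, a union bound completes the proof. \qed

\end{document}
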